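# An Optimal Information Reward for Artificial Curiosity

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance principles narrow the intrinsic rewards of artificial curiosity to a family with one parameter $\alpha$. They do not say which member to use, or whether any member makes learning efficient. We answer both questions for finite environments. At the endpoint $\alpha=1$ the reward is the reciprocal occupancy, which an agent can measure by the time since its last visit. We prove that REINFORCE with this reward and the usual log barrier learns every finite episodic environment, from a fixed starting state and with one trajectory per update. After $k$ episodes, the current policy is within $\tilde O(\sqrt{R^*/k}+1/k)$ of the optimal return $R^*$, up to factors polynomial in the size of the environment. No algorithm has a better dependence on $k$ and $R^*$, apart from logarithms. In contrast, for $-1<\alpha<1$, an agent that follows its curiosity exactly can need $(1/R^*)^{2/(1+\alpha)-o(1)}$ episodes to find a single reward, and this exponent is tight. Count-based exploration thus pays quadratically for sparsity, and maximum entropy exploration can pay exponentially.

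## 1 Introduction

Many reinforcement learning systems pair a policy gradient with an intrinsic reward. The gradient makes successful behavior more likely, and the intrinsic reward is meant to bring about the first success (Schmidhuber, 1991; Bellemare et al., 2016). How long this takes depends on the intrinsic reward that is chosen.

Nedergaard and Morales (2026) showed that invariance restricts this choice to concave functions of the reciprocal occupancy. A geodesic exploration-exploitation trade-off restricts it further, to the $\alpha$-information rewards. These include count-based exploration at $\alpha=0$ and maximum entropy exploration (Hazan et al., 2019) at $\alpha=-1$. The authors left the final choice open, and suggested that bounds from optimization theory might settle it.

The theory of policy gradients has a matching gap. Guarantees for the plain softmax gradient assume that the starting distribution already covers the relevant states (Agarwal et al., 2021). Under this assumption, Zhang, Kim et al. (2021) proved regret $\tilde O(K^{5/6})$ over $K$ episodes for REINFORCE with a log barrier. Without regularization, even exact gradients and uniform starting states can require exponential time (Li et al., 2023). Methods with $\sqrt K$ regret from a fixed starting state use other updates, such as optimistic value iteration or mirror descent (Appendix B).

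In this paper, we show that one intrinsic reward resolves both issues. With the reciprocal occupancy as its reward, REINFORCE has $\tilde O(\sqrt K)$ regret in every finite episodic environment, and its last iterate converges at the optimal rate. It stores only its logits and one number per state. We then show that every $\alpha<1$ can be polynomially slower, or worse, when rewards are sparse. Sample complexity therefore selects $\alpha=1$, the second flat geometry of the family.

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm. The notation $\tilde O$ hides absolute constants and powers of logarithms of the parameters.

### 2.1 Reinforcement learning

The environment has $S$ states, divided into $H$ layers, and $A\ge2$ actions. Each episode starts in a fixed state $s_1$ and visits one state per layer. The transition probabilities and mean rewards $r(s,a)$ are unknown. Rewards may be random, are non-negative, and sum to at most $1$ in every episode. States that no policy can reach play no role, so we delete them.

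The occupancy $p_\pi(s)$ is the probability that an episode under the policy $\pi$ visits $s$. The occupancies form a convex set. We write $R(\pi)$ for the expected return and $R^*$ for its maximum. The optimal value functions $V^*$ and $Q^*$ take values in $[0,1]$. When a single state carries a unit reward, $R^*$ is the best probability of reaching it, so $1/R^*$ measures sparsity.

### 2.2 Exploration

An information reward has the form $f(1/p_\pi(s))$. We consider differentiable, strictly increasing, concave functions $f$ on $[1,\infty)$ with $f(1)=0$. Up to a positive factor, the $\alpha$-information rewards with $\alpha<1$ are given by
$$f_\alpha(u)=\frac{u^\kappa-1}{\kappa},\qquad \kappa=\frac{1+\alpha}{2},$$
with $f_{-1}=\log$. In this normalization the family extends to $f_1(u)=u-1$.

Treating an information reward as an ordinary reward in a policy gradient ascends the concave function
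$$\sum_s F(p_\pi(s)),\qquad F(p):=-\int_p^1 f(1/q)\,dq. \tag{1}$$
We call a maximizer of (1) an *$f$-equilibrium*. For $\alpha<1$, the $f_\alpha$-equilibria are exactly the maximizers of the intrinsic return $\sum_s p_\pi(s)f_\alpha(1/p_\pi(s))$. For $\alpha=1$, they maximize $\sum_s\log p_\pi(s)$.

### 2.3 Policy gradients

The softmax policy with logits $\theta$ is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. REINFORCE (Williams, 1992) moves $\theta$ along the score of an episode,
$$\psi:=\sum_{h=1}^H\nabla\log\pi_\theta(a_h|s_h),$$
in proportion to the total reward of that episode.

The usual log barrier $\frac1A\sum_{s,a}\log\pi_\theta(a|s)$ adds a multiple of the vector $1/A-\pi_\theta$. It is the action part of the $\alpha=1$ objective on state-action pairs, since $\log p_\pi(s,a)=\log p_\pi(s)+\log\pi(a|s)$.

## 3 Reciprocal occupancy rewards

### 3.1 Measuring occupancy by recency

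A state of occupancy $p$ is visited once every $1/p$ episodes on average. The $\alpha=1$ reward can therefore be measured by a clock. Rewarding recency is an old heuristic (Sutton, 1990).

To keep rewards bounded, we let the clock saturate after about $1/\gamma$ episodes, where $0<\gamma\le1/2$. With $I_k(s)$ indicating that episode $k$ visits $s$, we define the *novelty* $\nu_k(s)\in[0,1]$ by
$$\nu_{k+1}(s)=\gamma+(1-\gamma)(1-I_k(s))\,\nu_k(s). \tag{2}$$
Under a fixed policy, its stationary mean is $\gamma\chi_\gamma(1/p_\pi(s))$, where
$$\chi_\gamma(u):=\frac{u}{1-\gamma+\gamma u}.$$
This cutoff is strictly concave, and it tends to the identity as $\gamma\to0$.

### 3.2 Policy gradients with recency rewards

Our algorithm adds $2\nu_k(s)$ to the reward at $s$. After each episode it updates
$$\theta_{k+1}=\theta_k+\eta\Big[G_k\psi_k+\gamma\Big(\frac1A-\pi_{\theta_k}\Big)\Big],\qquad G_k:=\sum_{h=1}^H\big(r_h+2\nu_k(s_h)\big). \tag{3}$$
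The schedule for $\gamma$ and $\eta$ is given in Appendix A. It uses $S$, $A$, $H$, a confidence level $\delta\in(0,1)$ and the observed rewards.

**Theorem 3.1.** *In every environment, with probability at least $1-\delta$, the iterates of (3) satisfy*
$$R^*-R(\pi_{\theta_k})\le\tilde O\left(\sqrt{\frac{H^5S^4A^4R^*}{k}}+\frac{H^4S^5A^4}{k}\right)$$
*simultaneously for all $k\ge1$. In particular, the regret over $K$ episodes is $\tilde O\big(\sqrt{H^5S^4A^4R^*K}+H^4S^5A^4\big)$.*

The bound involves no distribution mismatch coefficient, action gap or minimum transition probability. For $\varepsilon\le R^*$, it gives an $\varepsilon$-optimal policy after order $R^*/\varepsilon^2$ episodes. By the standard testing argument, every algorithm needs this many even on a two-armed Bernoulli bandit (cf. Lattimore and Szepesvári, 2020).

### 3.3 Optimism through stationarity

Two lemmas explain the theorem. Let $\Delta(\theta):=R^*-R(\pi_\theta)$ and $Z_s(\theta):=\gamma+(1-\gamma)p_{\pi_\theta}(s)$. On average, the update (3) descends the potential
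$$\Phi_\gamma:=\Delta-\frac{2\gamma}{1-\gamma}\sum_s\log Z_s-\frac\gamma A\sum_{s,a}\log\big(A\pi_\theta(a|s)\big),$$
which is a sum of three non-negative terms. Write $\Lambda:=7S\log(6S/\gamma)$.

**Lemma 3.2.** *If $\|\nabla\Phi_\gamma(\theta)\|\le\gamma/(2A)$, then $\Delta(\theta)\le2\gamma S$ and $\Phi_\gamma(\theta)\le\gamma\Lambda$.*

Intuitively, a small gradient can hide an advantage of order $\gamma/p$ at a state of occupancy $p$. The reciprocal occupancy reward pays this amount back, so the value function of the current policy is optimistic. A reward that grows more slowly would require a much smaller gradient.

**Lemma 3.3.** *For directions with $\|u\|,\|w\|\le1$,*
$$|\partial_u\Phi_\gamma|\le10H(\Delta+\gamma S),\qquad|\partial_u\partial_w\Phi_\gamma|\le37H^2(\Delta+\gamma S).$$
*Moreover, $\Delta(\theta')\le e^{2H\|\theta'-\theta\|}\Delta(\theta)$.*

If $\gamma$ is lowered gradually, the potential, its curvature and the required gradient accuracy are all proportional to $\gamma$. Each halving of $\gamma$ then takes about the same number of gradient steps.

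**Corollary 3.4.** *For $\varepsilon\le1/2$, exact gradient descent on $\Phi_\gamma$, with $\gamma$ halved in stages, finds an $\varepsilon$-optimal softmax policy in $O(H^2S^2A^2\log^3(S/\varepsilon))$ steps.*

## 4 Exploration with other information rewards

Until it sees its first reward, an agent is guided by curiosity alone. We grant it exact occupancies and exact gradients, so that any failure is due to the reward itself. *Curious ascent* is any sequence that starts from $\theta=0$ and follows
$$\theta_{k+1}=\theta_k+\beta_k\sum_s f\big(\chi_{\gamma_k}(1/p_k(s))\big)\nabla p_k(s)+\lambda_k\Big(\frac1A-\pi_{\theta_k}\Big),$$
where $p_k$ is the current occupancy and $\|\theta_{k+1}-\theta_k\|\le1/3$. The schedules $\beta_k,\lambda_k\ge0$ and $\gamma_k\in[0,1/2]$ are otherwise arbitrary. The barrier, cutoff and annealing of Section 3 are thus available to every $f$.

The relevant property of $f$ is its growth index
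$$\kappa_f:=\limsup_{u\to\infty}\frac{uf'(u)}{f(u)}\in[0,1].$$
For $f_\alpha$, it equals $\max\{0,(1+\alpha)/2\}$.

**Theorem 4.1.** *Let $\kappa_f<1$ and $1\le c<1/\kappa_f$. There are environments with a single rewarding state and arbitrarily small $R^*>0$, with*
$$A=O(1),\qquad H=O(\log(1/R^*)),\qquad S=O(\log^2(1/R^*)),$$
*in which every $f$-equilibrium and every iterate of curious ascent has $R(\pi)\le(R^*)^c$. The implied constants depend only on $f$ and $c$.*

An agent that plays these policies waits at least $(1/R^*)^c$ episodes, in expectation, for its first reward. In the same environments, Theorem 3.1 gives half the optimal return after $\tilde O(1/R^*)$ episodes. For equilibria, the exponent cannot be increased.

**Proposition 4.2.** *Let $-1<\alpha\le1$. If some policy reaches a state $z$ with probability $\rho$, then every $f_\alpha$-equilibrium reaches $z$ with probability at least $S^{-1}(\rho/H)^{2/(1+\alpha)}$.*

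The parameter $\alpha$ therefore has an operational meaning: $2/(1+\alpha)$ is the exponent with which a curious agent pays for sparsity.

## 5 Toy example

Consider a starting state followed by three states $x,y,z$, of which only $z$ is rewarding. The first action leads to $z$ with probability $\rho\le1/3$ and otherwise to $x$. The second leads to $y$ with probability $1/3$ and otherwise to $x$. If the first action has probability $t$, then
$$p_z=\rho t,\qquad p_y=\frac{1-t}3,\qquad p_x\ge\frac23.$$

For $-1\le\alpha\le1$ the equilibrium is interior. Setting the derivative of (1) to zero gives
$$\rho\big[f(1/p_z)-f(1/p_x)\big]=\tfrac13\big[f(1/p_y)-f(1/p_x)\big]\ge\tfrac13\big[f(3)-f(3/2)\big].$$
This bounds $p_z$ from above. For $\alpha=1$ we also have $t\ge1/2$, because $p_x$ is non-decreasing in $t$ and $p_yp_z$ peaks at $t=1/2$.

| Reward |Wait-free bound on $p_z$ | At $\rho=10^{-3}$ |
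|---|---|---|
| Maximum entropy, $\alpha=-1$ | $\le2^{-1/(3\rho)}$ | $<10^{-100}$ |
| Count-based, $\alpha=0$ | $\le36\rho^2$ | $\le3.6\cdot10^{-5}$ |
| Reciprocal occupancy, $\alpha=1$ | $\ge\rho/2$ | $\ge5\cdot10^{-4}$ |

Here uniformly random actions would find $z$ quickly. The proof of Theorem 4.1 chains similar choices together so that they do not.

## 6 Conclusion

Among the $\alpha$-information rewards with $\alpha\le1$, only the endpoint finds sparse rewards at the optimal rate in every environment. That reward needs no density estimator. Together with the log barrier, it also gives REINFORCE the optimal dependence on accuracy, with no assumption on the starting distribution.

### 6.1 Limits of the results

Our polynomial in $S$, $A$ and $H$ is far from minimax, and the constants in the schedule were chosen for the proof. Theorem 4.1 concerns equilibria and noiseless ascent, so it does not cover exploration driven by large gradient noise. Finally, the results concern finite state spaces. In general state spaces, recency requires deciding when two observations count as the same state, which is a problem of representation learning.

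## A Algorithm

**Algorithm 1.** REINFORCE with recency rewards.

Initialize $\theta=0$, $\nu=1$ and $v=1$. For each stage $\gamma=1/2,1/4,1/8,\dots$:

1. Set $\Lambda=7S\log(6S/\gamma)$ and
$$B=\lceil10^5H^2A^2\Lambda^2\rceil,\qquad \ell=\log\frac{8SAB}{\gamma\delta},\qquad\tau=\frac1{6000H^2\gamma\Lambda},$$
$$n=\left\lceil\frac{2^{19}H^2A^2\ell\,(Hv+S^2\gamma)}{\gamma^2}\right\rceil,\qquad\eta=\frac\tau n.$$
2. Run $Bn$ episodes, applying (3) and (2) after each one.
3. Set $v\leftarrow2\hat R+8\gamma\Lambda$, where $\hat R$ is the average extrinsic return of these episodes.

The logits and novelties carry over between stages.

## B Relation to other methods

The log barrier, and the bound on advantages that it gives at a stationary point, come from Agarwal et al. (2021). Zhang, Kim et al. (2021) annealed this barrier in stages. In Lemma 3.2, the intrinsic reward cancels the reciprocal occupancy that produces their mismatch coefficient. Lemma 3.3 is a form of the non-uniform smoothness studied by Mei et al. (2021). The staged argument follows interior-point methods (Nesterov and Nemirovskii, 1994).

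Luo et al. (2021) used bonuses of the form $\gamma/(p+\gamma)$ in importance-weighted mirror descent, computing $p$ from a confidence set of models. Agarwal et al. (2020) combined natural gradients with a stored policy cover. Optimistic value iteration (Zamir et al., 2026) and optimization over occupancies (Li and Tsuchiya, 2026) attain minimax leading terms, with better dependence on $S$, $A$ and $H$ than ours. Zhang et al. (2020) and Wolf et al. (2026) analyzed policy gradients for concave occupancy objectives, with constants that depend on inverting the map from parameters to occupancies.

Proposition 4.2 is the classical argument of optimal design (Kiefer and Wolfowitz, 1960). Related objectives give policy covers in Zhang, Cai et al. (2021), Li et al. (2024) and Amortila et al. (2024).

## C Proofs

### Proof of Lemma 3.2

Write $g:=-\nabla\Phi_\gamma$, so that
$$g=\nabla R+\sum_s\frac{2\gamma}{Z_s}\nabla p(s)+\gamma\Big(\frac1A-\pi\Big). \tag{4}$$
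Let $\tilde V$ and $\tilde Q$ be the value functions of $\pi$ for the reward $r(s,a)+2\gamma/Z_s$, with $Z_s$ held fixed. The policy gradient formula gives
$$g(s,a)=p(s)\pi(a|s)\big(\tilde Q(s,a)-\tilde V(s)\big)+\frac\gamma A-\gamma\pi(a|s).$$
The hypothesis therefore implies
$$p(s)\pi(a|s)\big(\tilde Q(s,a)-\tilde V(s)\big)\le\gamma\pi(a|s)-\frac\gamma{2A}. \tag{5}$$

We show $\tilde V\ge V^*$ by backward induction over the layers. If $p(s)\le\gamma$, then $\tilde V(s)\ge2\gamma/Z_s\ge1\ge V^*(s)$. Otherwise $2\gamma/Z_s\ge\gamma/p(s)$, and (5) gives, for every action,
$$\tilde V(s)\ge\tilde Q(s,a)-\frac\gamma{p(s)}\ge r(s,a)+\mathbb E[\tilde V(s')\mid s,a]\ge Q^*(s,a).$$
Since $p(s)\le Z_s$, it follows that
$$R^*\le\tilde V(s_1)\le R(\pi)+2\gamma S.$$

Next, $\tilde Q\ge0$ and $p(s)\tilde V(s)\le\tilde V(s_1)\le1+2\gamma S$. Hence (5) also gives
$$\frac\gamma{2A}\le\pi(a|s)\big(\gamma+p(s)\tilde V(s)\big)\le3S\,\pi(a|s).$$
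Using $Z_s\ge\gamma$, we conclude that
$$\Phi_\gamma\le2\gamma S+4\gamma S\log(1/\gamma)+\gamma S\log(6S/\gamma)\le\gamma\Lambda.\qquad\square$$

### Proof of Lemma 3.3

The softmax satisfies $|\partial_u\log\pi(a|s)|\le2$ and $|\partial_u\partial_w\log\pi(a|s)|\le1$. Let $W(\theta)$ be the expectation of any fixed non-negative function of the trajectory. Differentiating the probability of each trajectory gives
$$|\partial_uW|\le2HW,\qquad|\partial_u\partial_wW|\le5H^2W,\qquad|\partial_u\partial_w\log W|\le9H^2, \tag{6}$$
where the last bound assumes $W>0$. The functions $p(s)$ and $Z_s$ have this form, and so does
$$\Delta=\mathbb E\sum_h\big(V^*(s_h)-Q^*(s_h,a_h)\big).$$
Summing over the three terms of $\Phi_\gamma$ yields
$$|\partial_u\Phi_\gamma|\le2H\Delta+8H\gamma S+2\gamma S,\qquad|\partial_u\partial_w\Phi_\gamma|\le5H^2\Delta+36H^2\gamma S+\gamma S.$$
Integrating $|\partial_u\Delta|\le2H\Delta$ along a segment proves the last claim. $\square$

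### Proof of Theorem 3.1

Let $\mathbb E_k$ denote expectation given everything before episode $k$. We use the following form of the inequality of Freedman (1975). If $X_k$ are martingale differences with $|X_k|\le C$, and $0<\xi\le1/C$, then with probability at least $1-2e^{-\ell}$,
$$\Big|\sum_{k<t}X_k\Big|\le\xi\sum_{k<t}\mathbb E_kX_k^2+\frac\ell\xi\qquad\text{for all }t. \tag{7}$$
This follows from Ville's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$.

For the analysis, we divide each stage into $B$ blocks of $n$ episodes. The next lemma shows that a block acts like one exact gradient step of size $\tau$.

**Lemma C.1.** *Number the iterates of a block $\theta_0,\dots,\theta_n$. Suppose that $R^*\le v$ and $\Phi_\gamma(\theta_0)\le4\gamma\Lambda$. With conditional probability at least $1-6SAe^{-\ell}$, every iterate of the block has $\Delta\le7\gamma\Lambda$, and*
$$\Phi_\gamma(\theta_n)\le\max\Big\{2\gamma\Lambda,\ \Phi_\gamma(\theta_0)-\frac{2\gamma\Lambda}B\Big\}.$$

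*Proof.* By Lemma 3.3, throughout the ball of radius $1/(4H)$ around $\theta_0$,
$$\Delta\le7\gamma\Lambda,\qquad|\partial_u\Phi_\gamma|\le80H\gamma\Lambda,\qquad|\partial_u\partial_w\Phi_\gamma|\le300H^2\gamma\Lambda. \tag{8}$$
Put
$$g_0:=g(\theta_0),\qquad m:=\max\{\|g_0\|,\gamma/(2A)\},\qquad b:=2\tau m.$$
Since $m\le80H\gamma\Lambda$, we have $b\le1/(4H)$.

*Step 1: novelty has the right time average.* Fix a state $s$, and write $p_k,Z_k,\nu_k,I_k$ for its quantities in episode $k$. Rearranging (2) gives
$$\nu_{k+1}-\nu_k=\gamma-Z_k\nu_k-(1-\gamma)(I_k-p_k)\nu_k.$$
The last term is a martingale difference, bounded by $1$, with conditional variance at most $Z_k\nu_k$.

Let $Y_t:=\sum_{k<t}Z_k\nu_k$ and $\xi:=1/(512HSA)$. The choice of $n$ ensures $1+\ell/\xi\le\xi\gamma n$. Summing the identity and applying (7), we obtain
$$|Y_t-\gamma t|\le1+\xi Y_t+\ell/\xi\le\xi(Y_t+\gamma n).$$
Thus, for every state and every $t\le n$,
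$$Y_t\le3\gamma n,\qquad|Y_t-\gamma t|\le4\xi\gamma n. \tag{9}$$

*Step 2: sampling noise is small.* Let $d_k$ be the bracket in (3). Let $u$ be one of the $SA$ coordinate vectors, or $g_0/\|g_0\|$ when $g_0\ne0$. We have $0\le G_k\le3H$ and $|\langle u,\psi_k\rangle|\le2H$. Hence $X_k:=\langle u,d_k-\mathbb E_kd_k\rangle$ satisfies
$$|X_k|\le12H^2,\qquad\mathbb E_kX_k^2\le12H^3\,\mathbb E_kG_k.$$
By (9) and $p_k\le Z_k$, we have $\sum_{k<n}\mathbb E_kG_k\le n(v+6S\gamma)$. Apply (7) with parameter
$$\xi':=\frac{\gamma}{768AH^3(v+6S\gamma)}.$$
Because $H\le S$, the choice of $n$ gives $\ell/\xi'\le n\gamma/(64A)$. Therefore, for all $t\le n$,
$$\Big|\sum_{k<t}X_k\Big|\le\frac{n\gamma}{32A}\le\frac{nm}{16}. \tag{10}$$
We have applied (7) at most $S+SA+1\le3SA$ times. The rest of the proof is deterministic.

*Step 3: the iterates follow $g_0$.* We prove by induction that $\|\theta_t-\theta_0\|\le b$ for $t\le n$. Assume this for all $k<t$. The REINFORCE identity and (4) give
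$$\langle u,\mathbb E_kd_k-g(\theta_k)\rangle=2\sum_s w_k(s)\big(Z_k(s)\nu_k(s)-\gamma\big),$$
where
$$w_k(s):=\frac{\partial_up_k(s)}{Z_k(s)}=\frac{\partial_u\log Z_k(s)}{1-\gamma}.$$
By (6), $|w_0(s)|\le2H$ and $|w_k(s)-w_0(s)|\le18H^2b$. Splitting $w_k$ into $w_0$ and $w_k-w_0$, and using (9), we find
$$\Big|\sum_{k<t}\langle u,\mathbb E_kd_k-g(\theta_k)\rangle\Big|\le n\big(16HS\xi\gamma+144H^2S\gamma b\big).$$
By (8), we also have $|\langle u,g(\theta_k)-g_0\rangle|\le300H^2\gamma\Lambda b$.

Now $16HS\xi\gamma\le m/16$. Since $S\le\Lambda/7$,
$$(144S+300\Lambda)H^2\gamma b\le642H^2\gamma\Lambda\tau m\le m/8.$$
Adding these errors to (10) and multiplying by $\eta=\tau/n$ gives
$$|\langle u,\theta_t-\theta_0-\eta tg_0\rangle|\le\tau m/4. \tag{11}$$
Taking coordinate vectors for $u$ yields $\|\theta_t-\theta_0\|\le\frac54\tau m\le b$, which completes the induction. In particular, (8) holds throughout the block.

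*Step 4: the potential falls.* Suppose that $\|g_0\|\ge\gamma/(2A)$, so that $m=\|g_0\|$. With $u=g_0/m$, inequality (11) gives
$$\langle g_0,\theta_n-\theta_0\rangle\ge\tau\|g_0\|_2^2-\tfrac14\tau m^2\ge\tfrac34\tau m^2.$$
By Taylor's theorem and (8),
$$\Phi_\gamma(\theta_0)-\Phi_\gamma(\theta_n)\ge\tfrac34\tau m^2-150H^2\gamma\Lambda b^2\ge\tfrac12\tau m^2\ge\frac{\tau\gamma^2}{8A^2}\ge\frac{2\gamma\Lambda}B.$$
Otherwise, Lemma 3.2 gives $\Phi_\gamma(\theta_0)\le\gamma\Lambda$. In this case $b=\tau\gamma/A\le1/(80H)$, so (8) gives $\Phi_\gamma(\theta_n)\le2\gamma\Lambda$. $\square$

We now show by induction that every stage begins with
$$\Phi_\gamma\le4\gamma\Lambda,\qquad R^*\le v\le3R^*+18\gamma\Lambda. \tag{12}$$
This holds in the first stage, where $v=1$ and $\Phi_{1/2}(0)\le1+2S\log2$.

Assume (12) for some stage. Applying Lemma C.1 to its $B$ blocks shows that $\Delta\le7\gamma\Lambda$ throughout the stage, and that $\Phi_\gamma\le2\gamma\Lambda$ at its end. The middle term of the potential equals
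$$2\sum_s\int_{p(s)}^1\frac{\gamma}{\gamma+(1-\gamma)q}\,dq,$$
which is non-decreasing in $\gamma$. So is the last term, and hence $\Phi_{\gamma/2}\le\Phi_\gamma$. Since $\Lambda$ grows when $\gamma$ is halved, the first part of (12) holds for the next stage.

For the second part, let $\bar R$ be the average of $R(\pi_{\theta_k})$ over the stage. Applying (7) to the extrinsic returns with $\xi=1/2$ gives $|\hat R-\bar R|\le(\bar R+\gamma)/2$. Together with $R^*-7\gamma\Lambda\le\bar R\le R^*$, this yields
$$R^*\le2\hat R+8\gamma\Lambda\le3R^*+9\gamma\Lambda,$$
as required. A stage fails with probability at most $(6SAB+2)e^{-\ell}\le\gamma\delta$. These probabilities sum to at most $\delta$.

Finally, let episode $k$ belong to the stage with parameter $\gamma$. Each stage has at least as many episodes as the reciprocal of its parameter, so $1/\gamma\le2k$. All logarithms are therefore absorbed by $\tilde O$. Summing the stage lengths, and using (12) and $H\le S$, gives
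$$k\le\tilde O\Big(\frac{H^5S^2A^4R^*}{\gamma^2}+\frac{H^4S^4A^4}\gamma\Big).$$
Solving for $\gamma$ and substituting into $\Delta\le7\gamma\Lambda$ proves the bound on the iterates. Summing over $k$ proves the regret bound. $\square$

### Proof of Corollary 3.4

Replace each block by the single step $\theta\leftarrow\theta+\tau g(\theta)$. At the end of the block, the left side of (11) is zero, so Step 4 of Lemma C.1 applies unchanged. The induction on $\Phi_\gamma$ in (12) also applies. We reach $7\gamma\Lambda\le\varepsilon$ after $O(\log(S/\varepsilon))$ stages, each of $B=O(H^2A^2S^2\log^2(S/\varepsilon))$ steps. $\square$

### Proof of Theorem 4.1

*Constants.* Choose $\kappa$ and $c'$ with $\kappa_f<\kappa$ and $c<c'<1/\kappa$. Choose $u_0$ such that $uf'(u)/f(u)\le\kappa$ for $u\ge u_0$. Take $0<q\le1/3$ small enough that
$$3u_0q\le\kappa,\qquad f\Big(\frac1{1-q}\Big)\le\frac{f(3/2)}8,\qquad q^{1-\kappa}\le\frac12,$$
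and that $t_0:=(8q^{1-\kappa})^{1/\kappa}$ satisfies $t_0\le1/2$ and $2t_0q\le q^{c'}$. The last condition is achievable because $t_0q=8^{1/\kappa}q^{1/\kappa}$.

For $\gamma\in[0,1/2]$, let $\tilde f:=f\circ\chi_\gamma$. We claim that
$$\tilde f(u')\le(u'/u)^\kappa\tilde f(u)\qquad\text{for }u'\ge u\ge1/q. \tag{13}$$
It suffices to bound $u\tilde f'(u)/\tilde f(u)$ by $\kappa$. With $w:=\chi_\gamma(u)\in[3/2,u]$, this ratio is at most
$$\frac{wf'(w)}{f(w)}\cdot\frac wu.$$
If $w\ge u_0$, the product is at most $\kappa$. Otherwise, concavity bounds the first factor by $w/(w-1)\le3$, and the second factor is at most $u_0q$. This proves (13).

*Environment.* Let $A=\lceil1/t_0\rceil$ and $H=2L+2$. A corridor is a chain with one state per layer that continues to the last layer, whatever the actions. There is one common corridor, and there are gates $z_1,\dots,z_L$, each with its own private corridor.

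- The starting state leads to $z_1$ with probability $q$, and otherwise to the common corridor.
- At gate $z_i$, one action *continues*. It leads to $z_{i+1}$ with probability $q$, and otherwise to the common corridor.
- Every other action at $z_i$ *quits* into the private corridor of $z_i$.
- The state $z_{L+1}$ pays reward $1$ and leads to the common corridor.

Thus $R^*=q^{L+1}$ and $S=O(L^2)$. Every private corridor has at least $H/2$ states.

*Curiosity prefers quitting.* Fix a policy and a gate $z_i$. Let $p\in(0,q]$ be the occupancy of the gate, and suppose that it continues with probability $t\ge t_0$. Put $\phi:=\tilde f(1/p)\ge f(3/2)$. We compare the expected rewards $\tilde f(1/p(s))$ collected after the two choices.

The private corridor has occupancy at most $p$, so quitting collects at least $H\phi/2$.

The common corridor has occupancy at least $1-q$, so it contributes at most $H\phi/8$ to continuing. For each $j>i$, the state $z_j$ and its private corridor, if any, comprise at most $H$ states. Each has occupancy $p(s)\le ptq^{j-i}$, and (13) gives $p(s)\tilde f(1/p(s))\le p(s)^{1-\kappa}p^\kappa\phi$. Conditionally on continuing, these states contribute at most
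$$\frac{Hp^\kappa\phi}{pt}\sum_{j>i}\big(ptq^{j-i}\big)^{1-\kappa}\le2H\phi\,t^{-\kappa}q^{1-\kappa}\le\frac{H\phi}4.$$
Continuing therefore collects at most $3H\phi/8$, which is strictly less than quitting.

*Conclusion.* Consider an equilibrium with positive return, and take $\gamma=0$. If some gate had $t\ge t_0$, lowering $t$ would increase (1). Hence every gate has $t<t_0$.

Under curious ascent, the quitting logits at a gate remain equal by symmetry, and the updates at the gate sum to zero. Whenever $t\ge t_0\ge1/A$, both the curiosity term and the barrier term are non-positive on the continuing logit, so $t$ does not increase. Any single step multiplies $t$ by at most $e^{2/3}<2$. Starting from $t=1/A$, we therefore have $t\le2t_0$ forever.

In both cases, for all sufficiently large $L$,
$$R(\pi)\le q(2t_0q)^L\le q^{1+c'L}\le(R^*)^c.\qquad\square$$

### Proof of Proposition 4.2

Let $p$ be the occupancy of an equilibrium, and let $p'$ be an occupancy with $p'(z)=\rho$. Because $f_\alpha$ is unbounded, $p$ is positive on every state. First-order optimality along the segment from $p$ to $p'$, followed by Jensen's inequality in each layer, gives
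$$\rho f_\alpha(1/p(z))\le\sum_sp'(s)f_\alpha(1/p(s))\le\sum_sp(s)f_\alpha(1/p(s))\le Hf_\alpha(S).$$
With $\kappa=(1+\alpha)/2$, this reads $p(z)^{-\kappa}\le1+H(S^\kappa-1)/\rho\le HS^\kappa/\rho$, which is the claim. $\square$
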